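# Tight Bounds on Emergent Security When Humans May Delegate to Randomizing Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary slows some servers of a congested system, and machine schedulers that own a fraction $r$ of the jobs must steer self-interested humans toward a good response. Stackelberg scheduling guarantees only a factor $1/r$ of the optimum on parallel servers, and no finite factor in general. We show that much more is possible when humans may hand their jobs to the machines. In our nonatomic model, the machines own the same fraction of every job type, know the attack, and commit to a lottery over schedules. Risk-neutral humans, all with the same mix of job types, decide before the draw whether to delegate all of their jobs. For M/M/1 queues in any topology, machine jobs amounting to one server's capacity per type make delegation strictly preferable, at $2+\varepsilon$ times the optimal cost under every attack. The factor 2 is tight, and we find the exact factor for every $r$ when each server's capacity is below the demand of every type that can use it. For convex delays, in systems of many small servers or many identical copies of a network, the tight factor is $(1+o(1))/(4\sqrt r)$ as $r\to0$. For polynomial delays with nonnegative coefficients and any degree, in the same systems, it is $\Theta(\log(1/r)/(\log\log(1/r))^2)$.

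## I. Introduction

Computing and transportation systems are increasingly shared between automated schedulers and people who decide for themselves. When such a system is attacked, the damage depends on how both groups react. The designer can program only the first group.

Brown [1] introduced *emergent security* to describe systems whose joint reaction is efficient nonetheless. For $n$ identical linear servers, one of them attacked, he showed that machines holding one server's share of the jobs produce an optimal response. He also gave a constrained system in which even a central scheduler that anticipates the humans achieves little. This leaves the main design question open. How much security can a few machine-owned jobs provide when the delays, the topology and the attack are general?

The literature on *Stackelberg scheduling* [2], where machines fix their schedule and humans respond, suggests that the answer is very little. On parallel servers, a machine fraction $r$ guarantees $1/r$ times the optimal cost, and this is tight [3]. Uncoordinated altruists attain the same factor [4]. In general networks, no Stackelberg strategy has a guarantee depending on $r$ alone [5].

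In all of these models, the set of machine-scheduled jobs is fixed. We let each human choose between scheduling alone and *delegating* to the machines. This is the participation constraint of coarse correlated equilibrium [6]. By itself the option is useless: without machine-owned jobs, mediation and no-regret learning only reproduce the selfish cost in nonatomic congestion games [7]–[9]. Mediators that punish individual deviators [10] do not apply to infinitesimal jobs.

The combination of delegation with a few machine-owned jobs behaves differently. The machines can occasionally crowd a server with their own jobs while keeping delegated jobs away from it. The idea that a fleet can attract customers by creating unpredictable congestion is due to Jamróz, Kucharski and Watling [11]; see also [12]. They study market share on parallel routes and warn of the resulting harm. We use the same effect to improve efficiency, and we determine its worst-case limits. To our knowledge, no such bounds were known. There are three main results.

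**Queueing delays.** Consider M/M/1 servers in any topology. Suppose that no server's capacity exceeds a fraction $\mu<1$ of the demand of any job type that can use it. The best factor that can be guaranteed against all attacks is, as an infimum, exactly
$$1+\max\Big\{1,\frac{\mu(1-r)}{r(1-\mu)}\Big\}.$$
This equals 2 once $r\ge\mu$, however small $r$ is.

**Convex delays.** For systems of many small servers, or of many identical copies of a network, the factor is asymptotically $1/(4\sqrt r)$. It is below logarithmic in $1/r$ for polynomials with nonnegative coefficients, uniformly in the degree.

**Loss of security without delegation.** In both settings, the worst-case factor of Stackelberg scheduling is infinite for every $r<1$. For queues with multi-server jobs, it stays infinite if the machines randomize and give private advice.

## II. Model

A system has a finite set $E$ of servers and $m$ types of infinitesimal jobs. Type $k$ has mass $d_k>0$, where $\sum_kd_k=1$, and a family of *plans*, each a nonempty set of servers. A job follows one plan $S$, and its delay $\tau_S$ is the sum of the delays of the servers in $S$. Single-server plans give scheduling with arbitrary availability constraints. Paths give multicommodity networks.

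A *profile* is a vector $x=(x_{k,S})\ge0$ with $\sum_Sx_{k,S}=d_k$ for each $k$. Let $X$ be the polytope of profiles. The load of server $e$ is $x_e=\sum_k\sum_{S\ni e}x_{k,S}$, and its delay is $\tau_e(x_e)\ge0$. Write
$$\langle\tau(x),g\rangle=\sum_e\tau_e(x_e)g_e,\qquad \mathcal C(x)=\langle\tau(x),x\rangle .$$
We consider three classes of delay functions.

- *Queueing delays.* Server $e$ has a finite capacity $c_e$. On $[0,c_e)$, $\tau_e$ is continuous, strictly increasing and unbounded, and $(c_e-t)\tau_e(t)$ is nonincreasing. The delay is infinite from $c_e$ on. The main example is the M/M/1 delay $b+a/(c_e-t)$ with $a>0$ and $b\ge0$. We assume that some profile has finite delays.
- *Convex delays.* Each $\tau_e$ is finite, nondecreasing and convex on $[0,\infty)$.
- *Polynomial delays.* Each $\tau_e$ is a polynomial of any degree with nonnegative coefficients.

### A. Adversarial action

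An attack adds a constant $\alpha_e\ge0$ to the delay of each server $e$. This is the attack of [1], extended to any number of servers. All three classes are closed under attacks, so $\tau_e$ will denote the delay after the attack. Let $x^*$ minimize $\mathcal C$ for these delays, and put $\mathcal C^*=\mathcal C(x^*)$. We ignore the trivial case $\mathcal C^*=0$.

### B. Teamed scheduling with delegation

The machines own a fraction $r\in(0,1)$ of each job type. The rest belongs to a continuum of humans, each of whom submits jobs in the proportions $(d_k)$. With one job type, these conditions are no restriction.

Suppose that all humans delegate. A *state* is a pair $(y,z)\in X^2$, giving the profiles of human-owned and machine-owned jobs, whose aggregate $x=(1-r)y+rz$ has finite delays. Having seen the attack, the machines commit to a *policy* $\pi$, which is a finitely supported distribution over states. Define
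$$\mathcal C(\pi)=\mathbb E\,\mathcal C(x),\qquad H(\pi)=\mathbb E\langle\tau(x),y\rangle,\qquad R_g(\pi)=\mathbb E\langle\tau(x),y-g\rangle .$$
The cost $\mathcal C(\pi)$ counts every job, including those of the machines. Delegated jobs of a type are assigned at random, so $H(\pi)$ is each human's expected delay. A human who self-schedules according to $g\in X$, knowing $\pi$ but not the draw, saves $R_g(\pi)$.

**Definition 2.1.** A policy is *voluntary* if $R_g(\pi)\le0$ for all $g\in X$, and *strictly voluntary* if all these inequalities are strict. It is *obedient* if $\mathbb E[y_{k,S}(\tau_S-\tau_{S'})]\le0$ for all plans $S,S'$ of each type $k$.

Under an obedient policy, humans would follow their assignments even as mere advice. Every obedient policy is voluntary. A deterministic policy is voluntary exactly when every human job uses a fastest plan. The deterministic voluntary policies are therefore the outcomes of Stackelberg scheduling, and they include team equilibria in the sense of [1].

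### C. Emergent security

**Definition 2.2.** A system has *$\rho$-emergent security* if, for every attack and every $\varepsilon>0$, some voluntary policy satisfies $\mathcal C(\pi)\le(\rho+\varepsilon)\mathcal C^*$.

The case $\rho=1$ is the counterpart of strong emergent security in [1].

Our guarantees need individual servers to be small. A queueing system has *granularity* $\mu$ if $c_e\le\mu d_k$ whenever $e$ lies in a plan of type $k$. An attacked system with convex delays is *wide* if one of the following holds.

- **(W1)** Every plan is a single server, and some optimum satisfies $x_e^*\le r^2d_k/\ln(2m)$ whenever type $k$ can use $e$.
- **(W2)** The attacked system consists of $N\ge r^{-2}$ disjoint identical copies of an arbitrary system, and a job may follow any of its plans in any one copy.

## III. Contributions

### A. One server's worth of machine jobs secures a queueing system

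**Theorem 3.1.** *Let $r,\mu\in(0,1)$ and*
$$\lambda=\max\Big\{1,\frac{\mu(1-r)}{r(1-\mu)}\Big\}.$$
*For every queueing system of granularity $\mu$, every attack and every $\varepsilon>0$, some strictly voluntary policy satisfies*
$$\mathcal C(\pi)\le(1+\lambda+\varepsilon)\,\mathcal C^*,\qquad H(\pi)\le(\lambda+\varepsilon)\,\mathcal C^* .$$
*In particular, the system has $(1+\lambda)$-emergent security. For all $r$ and $\mu$, neither $1+\lambda$ nor $\lambda$ can be lowered, even for voluntary policies, one job type and identical M/M/1 servers (with multi-server plans).*

All proofs are given in the Appendix.

When $r\ge\mu$, the factor is 2, and the humans' expected delay is at most $(1+\varepsilon)\mathcal C^*$. The excess cost falls on the machines' own jobs. Thus one server's worth of machine jobs, which suffices in [1] for one attacked linear server, gives a constant guarantee for queues in every topology and under every attack.

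An example gives the intuition. Let the unattacked servers have total capacity $1-\epsilon$ and negligible delay below capacity, and let the attacked servers have delay 1. Then $\mathcal C^*\approx\epsilon$. If $r<\epsilon$, some human jobs must use attacked servers. A self-scheduler accepts this only if every other server also has delay at least 1.

A delegator instead compares *average* delays, so the unattacked servers need a mean delay of only $\epsilon$. The machines create it by filling one of these servers, on rare occasions, with their own jobs alone. The cost is the total capacity times $\epsilon$, which is about $\mathcal C^*$.

Theorem 3.1 makes universal delegation an equilibrium. The other equilibria can be removed.

**Proposition 3.2.** *In a queueing system of granularity $\mu<1$, let humans of mass $\nu\in(0,1-r]$ self-schedule with profile $w\in X$. Suppose the remaining jobs can be scheduled with finite delays. Then there is a lottery over pairs $(y,z)$, with finite delays at each aggregate $x=\nu w+(1-r-\nu)y+rz$, such that $\mathbb E\langle\tau(x),y-w\rangle<0$.*

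Machines that observe $(\nu,w)$ can use this lottery when $\nu>0$ and the policy of Theorem 3.1 when $\nu=0$. Whenever $\nu>0$, some self-scheduler then gains by delegating. Universal delegation is thus the only equilibrium with finite delays, and no individual has to be monitored.

### B. A square-root law for convex delays

Without capacities, a few jobs cannot create arbitrarily large delays. A guarantee survives all the same. Let $\rho_{\rm cvx}(r)$ and $\rho_{\rm poly}(r)$ be the supremum of
$$\min_{\pi\text{ voluntary}}\mathcal C(\pi)/\mathcal C^*$$
over wide attacked systems with convex and polynomial delays, respectively.

**Theorem 3.3.** *As $r\to0$,*
$$\rho_{\rm cvx}(r)=\frac1{4\sqrt r}+O(r^{-1/4}),\qquad \rho_{\rm poly}(r)=\Theta\Big(\frac{\ln(1/r)}{(\ln\ln(1/r))^2}\Big).$$
*Both lower bounds hold for one job type, single-server plans and identical servers, half of which are attacked.*

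Selfish scheduling is very inefficient only when delays are steep, and steep delays are what allow a few machine jobs to deter self-scheduling. The rates in the theorem balance these two effects.

The lower bounds in Theorems 3.1 and 3.3 also apply to repeated play. There the empirical distribution of states is a policy, and $R_g$ is the humans' average regret against $g$. Each lower-bound proof tolerates a vanishing error in the inequality $R_g\le0$. Hence no machine rule, however it uses the history, has a better worst-case guarantee against humans with vanishing regret.

### C. Loss of security without delegation

**Proposition 3.4.** *Fix $r,\mu\in(0,1)$.*

*(a) Among wide systems with polynomial delays and single-server plans, the worst-case factor of the best deterministic voluntary policy is at least $1/r$ with one job type. It is infinite with two.*

*(b) Among one-type M/M/1 systems of granularity $\mu$ with multi-server plans, the worst-case factor of the best obedient policy is infinite.*

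*(c) If delegation must be preferred separately for each job type, the worst-case factor is infinite among two-type M/M/1 systems of granularity $\mu$.*

Part (a) shows that randomization is needed. Part (b) shows that humans must decide before they learn their assignments. Part (c) shows that, with several job types, that decision must cover a human's whole workload.

## IV. Conclusion

The limits of Stackelberg scheduling depend on treating the set of machine-scheduled jobs as fixed. When servers are small, a few machine-owned jobs can make it worthwhile for every human to delegate, and we have determined the worst-case cost of doing so.

The guarantees have clear boundaries. The machines are coordinated and have the same server access as the humans, so the example of [1] in which they cannot reach the attacked server is not covered. The queueing policy exposes machine-owned jobs to rare and very long delays. Finally, we prove that the policies exist, and we leave their efficient and decentralized computation open.

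## Appendix

In the upper-bound proofs we rescale the delays so that $\mathcal C^*=1$. Both proofs begin with a separation argument, in the style of [13], that lets us deter one deviation at a time.

**Lemma A.1.** *Let $F_1,\dots,F_l$ be real functions of the state, extended to policies by expectation. Suppose that for every $g\in X$ some policy has $R_g<0$ and all $F_i<0$. Then some strictly voluntary policy has all $F_i<0$. For convex delays and continuous $F_i$, the same holds with weak inequalities throughout.*

*Proof.* Let $g^j$ be the vertices of $X$. The vectors $((F_i(\pi))_i,(R_{g^j}(\pi))_j)$ form a convex set. If it misses the open negative orthant, there is a nonzero $(u,v)\ge0$ with
$$\sum_iu_iF_i(\pi)+\sum_jv_jR_{g^j}(\pi)\ge0\quad\text{for all }\pi .$$
Since $R_g$ is affine in $g$, the second sum equals $(\sum_jv_j)R_g(\pi)$ for a fixed $g\in X$. The policy supplied for this $g$ gives a contradiction.

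In the weak version the convex set is compact. If it misses the closed negative orthant, separation gives the same display with strict inequality, again a contradiction. ∎

### Proof of Theorem 3.1

**Lemma A.2.** *If $g\in X$ has finite delays, there are policies with $R_g<0$ for which both $\mathcal C$ and $H$ are arbitrarily close to $\mathcal C(g)$.*

*Proof.* Since $\mu<1$, type 1 uses at least two plans under $g$. Let $\xi$ be the direction that moves mass from one to the other. Its load vector is nonzero. For small $t>0$, use the two states $y=g\mp t^2\xi$, $z=g\pm t\xi$ with equal probability. Their aggregates are $g\pm s\xi$, where $s=rt-(1-r)t^2>0$. Delays are strictly increasing, so
$$R_g=-\tfrac12t^2\langle\tau(g+s\xi)-\tau(g-s\xi),\xi\rangle<0 .$$
Now let $t\to0$. ∎

**Lemma A.3.** *Let $g\in X$ and $K>1$, with $Kg_e>c_e$ for some $e$. There is a family of states, with associated numbers $V\to\infty$, along which*
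$$\mathcal C\le V+O(1),\qquad H\le(1-1/\lambda)V+O(1),\qquad\langle\tau(x),g\rangle\ge V/K .$$

*Proof.* Let $u^\theta=(1-\theta)x^*+\theta Kg$. Let $\bar\theta\in(0,1)$ be the first value at which some server $\bar e$ reaches capacity. Call a plan *marked* if it contains $\bar e$.

For $0<\theta\le\bar\theta$, let $a_k$ be the type-$k$ mass of $u^\theta$ on marked plans. Granularity gives $a_k\le\mu d_k$. Multiply the unmarked entries of type $k$ by
$$\frac{d_k-a_k}{(1+\theta(K-1))d_k-a_k}\in(0,1).$$
The result is a profile $x^\theta\le u^\theta$. It is continuous in $\theta$ and has finite delays for $\theta<\bar\theta$.

Put $\phi=\min\{1,r/\mu\}$, and obtain $v$ from $x^\theta$ by multiplying the marked entries by $1-\phi$. The type-$k$ mass of $v$ is $d_k-\phi a_k\ge(1-r)d_k$. Rescale each type of $v$ to get $y\in X$. Then $(1-r)y\le v\le x^\theta$, so $z=(x^\theta-(1-r)y)/r$ is a profile. For $\theta<\bar\theta$, the pair $(y,z)$ is a state.

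Let $B=\{e:x_e^{\bar\theta}=c_e\}$, which contains $\bar e$. For $e\in B$ we have $x_e^{\bar\theta}=u_e^{\bar\theta}=c_e$. Since $x_e^*<c_e$, this gives $Kg_e\ge c_e$. It also shows that no unmarked plan in the support of $u^{\bar\theta}$ contains $e$. That support is the same for all $\theta\in(0,1)$, so
$$y_e\le\frac{1-\phi}{1-r}\,c_e=(1-1/\lambda)c_e\qquad(e\in B).$$
Set $V=\sum_{e\in B}c_e\tau_e(x_e^\theta)$ and let $\theta\uparrow\bar\theta$. Then $V\to\infty$, while the delays outside $B$ stay bounded. The three inequalities follow. ∎

*Upper bound.* By Lemma A.1, it suffices to find for each $g$ a policy with $R_g<0$, $\mathcal C<1+\lambda+\varepsilon$ and $H<\lambda+\varepsilon$. Put
$$R^0=1-\langle\tau(x^*),g\rangle,\qquad\delta=\max\{0,\,1-\max_eg_e/c_e\}.$$
If $\delta>0$, then $\tau_e(g_e)\le\tau_e(x_e^*)/\delta$ for every $e$. This is immediate when $g_e\le x_e^*$. Otherwise it follows from $(c_e-g_e)\tau_e(g_e)\le(c_e-x_e^*)\tau_e(x_e^*)$ and $c_e-g_e\ge\delta c_e$. Hence
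$$\mathcal C(g)\le(1-R^0)/\delta\qquad\text{if }\delta>0.\tag{1}$$

If $R^0<0$, use the state $(x^*,x^*)$. If $\delta>0$ and $\mathcal C(g)\le\lambda$, use Lemma A.2. In the remaining case, $R^0\ge0$ and either $\delta=0$ or $\mathcal C(g)>\lambda$. By (1) and $R^0\le1$, both possibilities give
$$R^0\le1-\lambda\delta\quad\text{and}\quad\lambda\delta<1.\tag{2}$$

Take $K>1/(1-\delta)$, so that Lemma A.3 applies. Use its state with probability $(\lambda+\varepsilon/2)/V$, and $(x^*,x^*)$ otherwise. As $V\to\infty$,
$$\begin{aligned}\mathcal C&\le1+\lambda+\varepsilon/2+o(1),\\ H&\le1+(1-1/\lambda)(\lambda+\varepsilon/2)+o(1)\le\lambda+\varepsilon/2+o(1),\\ R_g&\le R^0-(\lambda+\varepsilon/2)(1/K-1+1/\lambda)+o(1).\end{aligned}$$
As $K\downarrow1/(1-\delta)$, the main term of the last bound tends to $R^0-(1+\varepsilon/(2\lambda))(1-\lambda\delta)$. This is negative by (2). Choose $K$ first and then $V$.

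*Lower bound.* Let $n$ be large and $\ell=\lceil\mu n\rceil-1$. Choose $0<\eta\le n^{-2}$ so that $c=\ell/n+\eta\le\mu$. Take $n$ *primary* and $n$ *backup* servers, each with nominal delay $\eta^2/(c-x_e)$. There is one job type. Its plans are the sets of $\ell+1$ servers containing at most one backup. Every backup is attacked with strength 1.

The uniform profile on plans with a backup shows that $\mathcal C^*\le1+(\ell+1)\eta=1+o(1)$ as $n\to\infty$.

In any state, the total primary load is below $\ell+n\eta$. Hence jobs of mass less than $n\eta=o(1)$ avoid the backups. On a primary server,
$$x_e\tau_e(x_e)=c\,\tau_e(x_e)-\eta^2,\tag{3}$$
and $y_e\ge(x_e-r)^+/(1-r)$. Let $V$ now denote the expected sum of the primary delays. Every policy satisfies
$$\mathcal C(\pi)\ge1+cV-o(1),\qquad H(\pi)\ge1+\frac{(c-r)^+}{1-r}V-o(1).\tag{4}$$
Self-scheduling on $\ell+1$ uniformly random primaries costs $(\ell+1)V/n$. So a voluntary policy has $H(\pi)\le(c+1/n)V$.

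As $n\to\infty$, we have $c\to\mu$ and $(c-r)^+/(1-r)\to\mu(1-1/\lambda)$. The two bounds on $H$ therefore force $V\ge\lambda/\mu-o(1)$. Substituting in (4) gives $\mathcal C(\pi)\ge1+\lambda-o(1)$ and $H(\pi)\ge\lambda-o(1)$. ∎

### Proof of Proposition 3.2

If $w$ has finite delays, use the two states of Lemma A.2 with $g=w$. The same calculation applies with $s=rt-(1-r-\nu)t^2$.

Otherwise, choose $u\in X$ so that $\nu w+(1-\nu)u$ has finite delays. Let $y=z=(1-\theta)u+\theta w$. The aggregate $x^\theta$ first reaches some capacity at a value $\bar\theta\in(0,1]$. Each server that does so has increasing load, so $w_e>u_e$ there. Thus
$$\langle\tau(x^\theta),y-w\rangle=(1-\theta)\langle\tau(x^\theta),u-w\rangle<0$$
for $\theta$ slightly below $\bar\theta$. ∎

### Proof of Theorem 3.3

Throughout, $r$ is below a small absolute constant, and all implied constants are absolute.

By Lemma A.1, the upper bounds reduce to finding a cheap policy with $R_g\le0$ for a fixed $g$. Under (W2) we may take $x^*$ to be the same in every copy, since $\mathcal C$ is convex. We may assume the same of $g$: build the policy for the average of $g$ over permutations of the copies, and then permute the copies uniformly at random.

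Fix $K\in[2,r^{-1/4}]$ and a set $I\subseteq\{e:x_e^*<g_e\le2x_e^*\}$, both to be chosen later. Put $q=\lceil(K+3)/r\rceil$. For $\gamma\in[0,1]$, write $x=(1-\gamma)x^*+\gamma g$.

**Lemma A.4.** *For each $\gamma$ there are disjoint server sets $J_1,\dots,J_q$ covering $I$, and $q$ states, such that the aggregate $\hat x$ and human profile $y$ of state $j$ satisfy*
$$\begin{aligned}&y_e=0,\quad Kg_e\le\hat x_e\le(K+1)g_e&&(e\in J_j),\\ &(1-r)x_e\le\hat x_e\le x_e&&(e\notin J_j).\end{aligned}$$

*Proof.* We choose the sets so that every plan lies inside $J_j$ or is disjoint from it. Inside $J_j$ we replace $x$ by a vector $f$ with the required loads. For each $k$, the type-$k$ mass of $f$ will be at least that of $x$ inside $J_j$, and at most $rd_k$.

Given such an $f$, restore the demands by scaling each type outside $J_j$. The scaling factors lie in $[1-r,1]$. At least $(1-r)d_k$ of type $k$ remains outside $J_j$, so all human jobs can be placed there.

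Under (W1), take $f=x+Kg$ and assign each server of $I$ independently and uniformly to one of the $q$ sets. The load bounds hold because $x_e\le g_e$ on $I$. The type-$k$ mass of $f$ in $J_j$ is a sum of independent terms, each between $0$ and $2(K+1)r^2d_k/\ln(2m)$. Its mean is at most $M=(K+1)d_k/q$, and $(1+1/K)M\le rd_k$. By the Chernoff bound, it exceeds $(1+1/K)M$ with probability at most
$$\exp\Big(-\frac{\ln(2m)}{6K^2qr^2}\Big)=(2m)^{-\Omega(r^{-1/4})}.$$
There are $qm=O(r^{-5/4}m)$ pairs $(j,k)$, so some assignment works for all of them.

Under (W2), divide the copies into $q$ groups of size at most $N/q+1$, and take $f=Kg$. In a group, the type-$k$ mass of $f$ is $K$ times that of $x$. It is at most $K(1/q+1/N)d_k\le rd_k$. ∎

Define
$$\Phi=\sum_{e:\,g_e>x_e^*}\tau_e(x_e)(g_e-x_e^*),$$
$$G=2r\mathcal C(x)+1-\gamma-\sum_{e\in I}\Big[\big(1-\tfrac1q\big)\tau_e((1-r)x_e)(g_e-x_e)+\tfrac1q\tau_e(Kg_e)g_e\Big].$$

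**Lemma A.5.** *There are a value $\gamma$ and a policy $\pi$ with $R_g(\pi)\le0$ and*
$$\mathcal C(\pi)\le\mathcal C(x)+(K+1)(1+2r\mathcal C(x)),\tag{5}$$
*such that either $\gamma=0$, or both $G\ge0$ and $\Phi\le1$.*

*Proof.* Take the least $\gamma$ at which $\gamma=1$, $\Phi\ge1$ or $G\le0$. The final assertion follows by continuity.

Servers with $g_e\le x_e^*$ have $x_e\le x_e^*$. Therefore
$$\sum_{e:\,g_e\le x_e^*}\tau_e(x_e)(x_e-g_e)\le1-\gamma.\tag{6}$$
So the state $(x,x)$ has $R_g\le(1-\gamma)(1-\Phi)\le1$. This state suffices if $\gamma=1$ or $\Phi\ge1$.

Suppose instead that $G\le0$. Let $\pi'$ be uniform on the states of Lemma A.4, and put $T=\mathbb E\sum_{e\in J_j}\tau_e(\hat x_e)g_e$. Then $\mathcal C(\pi')\le\mathcal C(x)+(K+1)T$. Outside $J_j$ we have $y_e\le\hat x_e/(1-r)\le(1+2r)x_e$, so
$$R_g(\pi')\le2r\mathcal C(x)+\mathbb E\sum_{e\notin J_j}\tau_e(\hat x_e)(x_e-g_e)-T .$$
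By (6), the positive terms in the sum total at most $1-\gamma$. Keeping only the negative contributions from $I$ gives $R_g(\pi')\le G\le0$. Keeping only $-T$ gives $R_g(\pi')\le A-T$, where $A=1+2r\mathcal C(x)$.

If $T\le A$, use $\pi'$. Otherwise use $\pi'$ with probability $\beta=A/T$ and $(x,x)$ with probability $1-\beta$. Then $R_g\le\beta(A-T)+1-\beta\le0$. In both cases (5) holds. ∎

It remains to bound $\mathcal C(x)$. It equals 1 if $\gamma=0$, so assume $G\ge0$ and $\Phi\le1$. For any $\eta>0$,
$$\sum_{e:\,g_e>(1+\eta)x_e^*}\tau_e(x_e)x_e\le(1+1/\eta)\Phi\le1+1/\eta.\tag{7}$$

*Upper bound for convex delays.* Take $K=r^{-1/4}$ and $I=\{e:x_e^*<g_e\le(1+1/K)x_e^*\}$. For $e\in I$, let $\sigma_e$ be the slope of the chord of $\tau_e$ over $[g_e,Kg_e]$. By convexity, $\tau_e$ is $\sigma_e$-Lipschitz on $[0,g_e]$. Put $\Delta_e=\tau_e(x_e)-\tau_e(x_e^*)$ and
$$U=\sum_{e\in I}\tau_e(x_e)(g_e-x_e^*),\qquad Q=\sum_{e\in I}\sigma_eg_e^2,\qquad D=\sum_{e\in I}\Delta_eg_e .$$
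Note that $0\le U\le\Phi\le1$. On $I$ we have $g_e-x_e\le g_e/K$, and
$$\tau_e((1-r)x_e)\ge\tau_e(x_e)-r\sigma_eg_e,\qquad\tau_e(Kg_e)\ge\tau_e(x_e)+(K-1)\sigma_eg_e .$$
Each bracket in $G$ is therefore at least $\tau_e(x_e)(g_e-x_e)+b\sigma_eg_e^2$, where
$$b=(K-1)/q-r/K=r(1-O(1/K)).$$
So $G\ge0$ implies $bQ\le(1-\gamma)(1-U)+2r\mathcal C(x)$.

Next, $\Delta_e\le\tau_e(x_e)$ and $\Delta_e\le\gamma\sigma_e(g_e-x_e^*)$. Multiplying these bounds and applying Cauchy–Schwarz gives
$$D^2\le\gamma UQ\le\frac{\gamma(1-\gamma)U(1-U)+2r\mathcal C(x)}{b}\le\frac{1+32r\mathcal C(x)}{16b}.$$

A server with $g_e\le x_e^*$ contributes at most $\tau_e(x_e^*)x_e^*$ to $\mathcal C(x)$. A server in $I$ contributes at most $2\tau_e(x_e^*)x_e^*+\Delta_eg_e$. The others are covered by (7) with $\eta=1/K$. Hence
$$\mathcal C(x)\le K+3+D\le K+3+\frac{1+16r\mathcal C(x)}{4\sqrt b}.$$
The coefficient of $\mathcal C(x)$ on the right is $O(\sqrt r)$. Thus $\mathcal C(x)\le1/(4\sqrt r)+O(r^{-1/4})$, and (5) gives the same bound for $\mathcal C(\pi)$.

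*Upper bound for polynomial delays.* Let $\Lambda=\ln(1/r)$, $K=\sqrt\Lambda$, and
$$I=\{e:x_e^*<g_e\le2x_e^*,\ \tau_e(Kg_e)\ge q\,\tau_e(g_e)\}.$$
Since $G\ge0$, the servers in $I$ contribute at most $\sum_I\tau_e(g_e)g_e\le1+2r\mathcal C(x)$ to $\mathcal C(x)$.

Put $p=\ln q/\ln K=\Theta(\Lambda/\ln\Lambda)$ and $\eta=\ln p/(2p)$. Consider $e\notin I$ with $x_e^*<g_e\le(1+\eta)x_e^*$. The polynomial $\tau_e$ is nonzero and has nonnegative coefficients, so $\ln\tau_e(t)$ is convex in $\ln t$. Its chord from $g_e$ to $Kg_e$ has slope below $p$. Hence
$$\tau_e(g_e)\le(1+\eta)^p\tau_e(x_e^*)\le\sqrt p\,\tau_e(x_e^*).$$
These servers, together with those having $g_e\le x_e^*$, contribute at most $2\sqrt p$. Adding (7),
$$\mathcal C(x)\le2+2r\mathcal C(x)+2\sqrt p+1/\eta .$$
By (5), $\mathcal C(\pi)=O(p/\ln p+K)=O(\Lambda/\ln^2\Lambda)$.

For the lower bounds, take one job type and $2n$ identical servers, each forming a plan, with $n\ge r^{-2}$. Attack $n$ of them, called backups, and call the rest primaries. The attacked system satisfies (W2). Fix a voluntary policy. Expectations below are over its state and a uniformly random primary $e$.

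*Lower bound for convex delays.* Let the attack strength be $\alpha=1/(2\sqrt r)$, and put $s=1-1/\alpha$. The nominal delay is $\tau=\alpha^2(t-1)^+$, where $t=nx_e/s$. Spreading mass $s$ over the primaries and the rest over the backups gives $\mathcal C^*\le1$.

Let $\zeta=nrz_e/s\in[0,t]$ and $v=\mathbb E\tau$. Then
$$s\,\mathbb E\zeta\le r,\qquad\mathbb Et\le1+v/\alpha^2,\qquad\mathcal C(\pi)\ge s\,\mathbb E[t\tau]\ge sv .$$
We show that $v\ge(\alpha-1)/2$, which gives $\mathcal C(\pi)\ge1/(4\sqrt r)-1$. We may assume $w:=v/\alpha\le1/2$.

Self-scheduling on a random primary costs $v$, so $(1-r)(H-v)\le0$. We split this quantity between backups and primaries. The expected human mass on backups is at least $1-r-s\,\mathbb Et\ge1/\alpha-v/\alpha^2-r$. Each such job has delay at least $\alpha$, so the backups contribute at least
$$(1-w-\sqrt r/2)(1-w).$$

On a primary, $t\tau=\tau+\tau^2/\alpha^2\ge(1+2v/\alpha^2)\tau-v^2/\alpha^2$. Multiply by $1-\zeta/t$ and use $\tau\le\alpha^2t$ to get
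$$(t-\zeta)\tau\ge(1+2v/\alpha^2)(\tau-\alpha^2\zeta)-v^2/\alpha^2 .$$
This also holds when $t=0$. The primaries therefore contribute
$$s\,\mathbb E[(t-\zeta)(\tau-v)]\ge-r(\alpha^2+2v)\ge-\tfrac14-\tfrac12\sqrt r .$$
It follows that $(1-w-\sqrt r/2)^2\le(1/2+\sqrt r/2)^2$. Thus $w\ge1/2-\sqrt r$, as required.

*Lower bound for polynomial delays.* Let the attack strength be 1 and the nominal delay be $t^p$, where now $t=nx_e$ and $p=\lfloor\Lambda/(2\ln\Lambda)\rfloor$. Sending mass $(\ln p)/p$ to the backups gives $\mathcal C^*\le(1+\ln p)/p$. It suffices to show that $\mathcal C(\pi)\ge1/16$.

Suppose not, so that $\mathbb Et^{p+1}<1/16$. Let $\zeta=nrz_e\in[0,t]$, which has mean at most $r$. Voluntariness gives
$$\mathbb E[(t-\zeta)t^p]+1-r-\mathbb Et\le(1-r)H\le\mathbb Et^p .$$
Hence $\mathbb E\psi\le r$, where $\psi=(1-t)(1-t^p)-\zeta t^p$.

When $t>2p$, we have $\psi\ge-t-t^p\ge-t^{p+1}/p$. When $t\le2p$, the first term of $\psi$ is nonnegative and the second is at least $-\zeta(2p)^p$. By Markov's inequality, $t^p\le1/2$ with probability at least $3/4$. On that event the first term is at least $(1-2^{-1/p})/2\ge1/(4p)$. Altogether,
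$$r\ge\frac3{16p}-\frac1{16p}-r(2p)^p .$$
Since $(2p)^p\le\Lambda^p\le r^{-1/2}$, this fails for small $r$. ∎

### Proof of Proposition 3.4

(a) Take $n\ge r^{-2}$ primaries with delay $(nx_e/s)^p$, and $n$ backups with constant delay 1 after the attack. There are two versions, and both satisfy (W2).

- With one type, all servers are available. Choose $\epsilon\in(r,1)$ and put $s'=1-r$.
- With two types, choose any $\epsilon\in(0,1)$. Mass $1-\epsilon$ can use only primaries, and mass $\epsilon$ can use every server. Put $s'=1-r\epsilon$.

Choose $s\in(1-\epsilon,s')$ and let $p\to\infty$. Then $\mathcal C^*\le\epsilon+o(1)$.

Consider a deterministic voluntary policy. If some human job uses a backup, every server has delay at least 1, so the cost is at least 1. Otherwise the primaries carry at least $s'$. By convexity the cost is then at least $s'(s'/s)^p$, which exceeds 1 for large $p$. The factor is therefore at least $1/\epsilon-o(1)$. Let $\epsilon\downarrow r$ in the first version and $\epsilon\downarrow0$ in the second.

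(b) Use the lower-bound system of Theorem 3.1. Let $S$ contain a backup, and let $e$ be one of the $n-\ell$ primaries outside $S$. Obedience against replacing the backup by $e$ gives $\mathbb Ey_S\le\mathbb E[y_S\tau_e(x_e)]$. Summing over all such $S$ and $e$ yields $V\ge(n-\ell)(1-o(1))$. By (4), the cost tends to infinity with $n$, while $\mathcal C^*\le1+o(1)$.

(c) Use the two types of part (a), with $\epsilon\le1/2$. Give all $2n$ servers the nominal delay $\eta^2/(c-x_e)$, where $c=(1-\epsilon)/n+\eta$, and attack the backups with strength 1. Fix $n>1/(\mu\epsilon)$ and let $\eta\to0$. The system has granularity $\mu$, and $\mathcal C^*\le\epsilon+\eta$.

The primaries have room for less than $n\eta$ of the second type. Its delegated jobs therefore have mean delay at least $1-o(1)$. If humans prefer to delegate this type, every primary must have mean delay at least $1-o(1)$. By (3), $\mathcal C(\pi)\ge1-\epsilon-o(1)$. Let $\epsilon\downarrow0$. ∎
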